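# A Direct Proof of the Correspondence Between ALUNI and Class-Based Formalisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, Lenzerini, and Nardi (1999) showed that reasoning on frame knowledge bases, Entity-Relationship schemata, and object-oriented schemata reduces to reasoning in the description logic ALUNI. The difficult step is to turn a finite model of a translated schema into a database, since the model may contain repeated tuples or cyclic values. We give a shorter, self-contained proof, in which the database is written down directly and the model is never repaired. One addition modulo $n$ separates all repeated tuples, and one recursion on depth supplies all values. The Entity-Relationship theorem assumes nonempty basic domains and, as originally stated, fails when a unary relationship has a minimum cardinality above one. We prove it for the original translation in all other cases, and cover this case by adding one assertion for each entity concerned.

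## 1. Introduction

Frame systems, semantic data models, and object-oriented data models all describe a domain through classes and constraints on their instances. Calvanese, Lenzerini, and Nardi (1999), henceforth CLN, translate a representative of each family into the description logic ALUNI. Their main result (Theorems 3.5, 4.9, and 5.10 of their paper) is that these translations preserve consistency and inclusion of classes. The relevant models are arbitrary for frames and finite for the two data models.

For frames, this is a matter of comparing definitions. For each of the data models there is a real obstacle.

- In the Entity-Relationship (ER) model a relationship is a *set* of tuples, whereas several individuals of an interpretation may represent the same tuple. CLN remove such conflicts one relationship at a time, by exchanging edges among exponentially many copies of the model. They then check that the result is still a model, and convert it into a database.
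- In the object-oriented model a value is a finite term, whereas an interpretation may contain cycles of sets and records. CLN identify the offending cycles, unfold them into infinite trees, truncate the trees, and convert the result into a database.

In this paper we dispense with the intermediate interpretations. In the ER case we number the individuals modulo $n$, and let individual $r$ join the $j$-th copy of its first component to the $(j+r)$-th copies of the others. A tuple then reveals both $j$ and $r$, so repetitions cannot occur. In the object-oriented case we read each individual as a value down to a fixed depth. This makes sense whether or not there are cycles, and a single induction serves both directions of the theorem.

The proofs use only the definitions, which we recall from CLN. They also expose an exception in the ER theorem: a unary relationship with a minimum cardinality above one. We give a counterexample and a correction that leaves the translation of every other schema unchanged.

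The rest of the paper has the following plan. Section 2 recalls ALUNI. Sections 3, 4, and 5 treat frames, ER schemata, and object-oriented schemata. Section 6 discusses earlier work and the origin of the ideas used, and Section 7 concludes.

## 2. The Description Logic ALUNI

A *role* $Q$ is an atomic role $P$ or its inverse $P^-$. *Concepts* are built from atomic concepts $A$ by the grammar

$$C \longrightarrow A \mid \neg A \mid C_1\sqcap C_2 \mid C_1\sqcup C_2 \mid \forall Q.C \mid \exists^{\ge n}Q \mid \exists^{\le n}Q .$$

We use the usual abbreviations $\top$, $\bot$, and $\exists^{=1}Q$.

An *interpretation* $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$. It interprets atomic concepts as subsets of the domain, atomic roles as binary relations on it, and $P^-$ as the converse of $P$. The connectives denote complement, intersection, and union. Let $Q^{\mathcal I}(d)$ be the set of $Q$-successors of $d$. Then $d$ is an instance of $\forall Q.C$ if $Q^{\mathcal I}(d)\subseteq C^{\mathcal I}$, of $\exists^{\ge n}Q$ if $\sharp Q^{\mathcal I}(d)\ge n$, and of $\exists^{\le n}Q$ if $\sharp Q^{\mathcal I}(d)\le n$.

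A *knowledge base* $\mathcal K$ is a finite set of assertions $A\mathrel{\dot\preceq}C$, with $A$ atomic. Its *models* are the interpretations in which $A^{\mathcal I}\subseteq C^{\mathcal I}$ for each assertion. We write $\mathcal K\models_u C_1\preceq C_2$ if $C_1^{\mathcal I}\subseteq C_2^{\mathcal I}$ in all models, and $\mathcal K\models_f C_1\preceq C_2$ if this holds in all finite models.

To lighten the notation, the translations below use the symbols of a schema themselves as atomic concepts and roles.

## 3. Frame Based Systems

### 3.1 Syntax and Semantics of Frames

**Definition 3.1** A *frame expression* $E$ consists of frame names $F_1,\dots,F_h$, the superclasses, and of *slot specifications* $(S,H,m,n)$. Here $S$ is a slot name, $H$ is a Boolean combination of frame names, and $m,n$ are positive integers. A *frame knowledge base* $\mathcal F$ is a finite set of definitions $F:E$, with $F$ a frame name. ∎

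Frame names are read as unary predicates and slots as binary predicates. The first-order formula $E(x)$ states $F_1(x)\wedge\dots\wedge F_h(x)$ and, for each slot specification, that $x$ has between $m$ and $n$ $S$-successors, all satisfying $H$. A definition $F:E$ stands for $\forall x.(F(x)\to E(x))$.

A frame $F$ is *consistent* in $\mathcal F$ if $\mathcal F\wedge\exists x.F(x)$ is satisfiable. An expression $E$ is *more general* than $F$ in $\mathcal F$ if $\mathcal F\models\forall x.(F(x)\to E(x))$.

### 3.2 Relationship between Frames and ALUNI

**Definition 3.2** Let $\theta(H)$ be $H$ written with $\sqcap,\sqcup,\neg$, with negations pushed down to the frame names. The concept $\theta(E)$ is the conjunction of $F_1,\dots,F_h$ and of $\forall S.\theta(H)\sqcap\exists^{\ge m}S\sqcap\exists^{\le n}S$ for each slot specification. The knowledge base $\theta(\mathcal F)$ contains $F\mathrel{\dot\preceq}\theta(E)$ for each definition $F:E$. ∎

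**Theorem 3.3** *Let $\mathcal F$ be a frame knowledge base, $F$ a frame, and $E$ a frame expression.*

1. *$F$ is consistent in $\mathcal F$ if and only if $\theta(\mathcal F)\not\models_u F\preceq\bot$.*
2. *$E$ is more general than $F$ in $\mathcal F$ if and only if $\theta(\mathcal F)\models_u F\preceq\theta(E)$.*

*Proof.* A first-order structure for the frame and slot names is the same thing as an interpretation $\mathcal I$. Conjunct by conjunct, the formula $E(x)$ defines the set $\theta(E)^{\mathcal I}$. Hence $\mathcal F$ and $\theta(\mathcal F)$ have the same models, and both claims follow. □

## 4. Semantic Data Models

### 4.1 Syntax of ER Schemata

A *labeled tuple* $t=[x_1{:}\,y_1,\dots,x_k{:}\,y_k]$ is the function with $t[x_i]=y_i$.

**Definition 4.1** An *ER schema* $\mathcal S$ has disjoint finite sets of *entities*, *attributes*, *roles*, *relationships*, and *domain symbols*. The domain symbols $D$ denote nonempty, pairwise disjoint *basic domains* $\mathit{dom}(D)$. The schema specifies:

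- a binary ISA relation $\preceq_{\mathcal S}$ on entities, with reflexive transitive closure $\preceq^*_{\mathcal S}$;
- for each entity $E$, a tuple $\mathit{att}(E)=[A_1{:}\,D_1,\dots,A_h{:}\,D_h]$ of attributes and domain symbols;
- for each relationship $R$, a tuple $\mathit{rel}(R)=[U_1{:}\,E_1,\dots,U_k{:}\,E_k]$ of roles and entities, where each role belongs to exactly one relationship;
- for each such $R$, each $i$, and each $E\preceq^*_{\mathcal S}E_i$, bounds $\mathit{cmin}(E,R,U_i)\in\mathbb N_0$ and $\mathit{cmax}(E,R,U_i)\in\mathbb N_0\cup\{\infty\}$. ∎

Throughout this section, $k$, $U_i$, and $E_i$ refer to $\mathit{rel}(R)$ for the relationship $R$ under discussion.

### 4.2 Semantics of ER Schemata

A *database state* $\mathcal B$ has a nonempty finite set $\Delta^{\mathcal B}$ of objects, disjoint from the basic domains. It assigns a set $E^{\mathcal B}\subseteq\Delta^{\mathcal B}$ to each entity, a relation $A^{\mathcal B}\subseteq\Delta^{\mathcal B}\times\bigcup_D\mathit{dom}(D)$ to each attribute, and a set $R^{\mathcal B}$ of role-labeled tuples of objects to each relationship.

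**Definition 4.2** The state $\mathcal B$ is *legal* for $\mathcal S$ if the following hold.

- **(L1)** If $E\preceq_{\mathcal S}E'$, then $E^{\mathcal B}\subseteq E'^{\mathcal B}$.
- **(L2)** If $A{:}\,D$ occurs in $\mathit{att}(E)$ and $e\in E^{\mathcal B}$, then exactly one $a$ satisfies $(e,a)\in A^{\mathcal B}$, and this $a$ lies in $\mathit{dom}(D)$.
- **(L3)** Each tuple in $R^{\mathcal B}$ has the form $[U_1{:}\,e_1,\dots,U_k{:}\,e_k]$ with $e_i\in E_i^{\mathcal B}$.
- **(L4)** If $E\preceq^*_{\mathcal S}E_i$ and $e\in E^{\mathcal B}$, then
$$\mathit{cmin}(E,R,U_i)\le\sharp\{t\in R^{\mathcal B}\mid t[U_i]=e\}\le\mathit{cmax}(E,R,U_i).$$ ∎

An entity $E$ is *satisfiable* if $E^{\mathcal B}\neq\emptyset$ in some legal state. It *inherits from* $E'$ if $E^{\mathcal B}\subseteq E'^{\mathcal B}$ in all legal states.

### 4.3 Relationship between ER Schemata and ALUNI

Entities, relationships, and domain symbols become atomic concepts. Attributes and roles become atomic roles.

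**Definition 4.3** The knowledge base $\phi(\mathcal S)$ consists of the assertions

$$
\begin{array}{lll}
(1)& E\mathrel{\dot\preceq}E' & \text{for } E\preceq_{\mathcal S}E',\\
(2)& E\mathrel{\dot\preceq}\forall A.D\sqcap\exists^{=1}A & \text{for } A{:}\,D \text{ in } \mathit{att}(E),\\
(3)& R\mathrel{\dot\preceq}\forall U_i.E_i\sqcap\exists^{=1}U_i & \text{for each } R \text{ and } i,\\
(4)& E_i\mathrel{\dot\preceq}\forall U_i^-.R & \text{for each } R \text{ and } i,\\
(5)& E\mathrel{\dot\preceq}\exists^{\ge m}U_i^- & \text{for } m=\mathit{cmin}(E,R,U_i)\ne0,\\
(6)& E\mathrel{\dot\preceq}\exists^{\le m}U_i^- & \text{for } m=\mathit{cmax}(E,R,U_i)\ne\infty,\\
(7)& X\mathrel{\dot\preceq}\neg Y & \text{for distinct atomic concepts } X,Y \text{ with } X \text{ not an entity.}
\end{array}
$$ ∎

Up to the splitting of conjunctions, this is the translation of CLN. It mishandles one degenerate kind of constraint, which their definition of schema permits.

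**Example 4.4** Let $\mathit{rel}(R)=[U{:}\,E]$, with $\mathit{cmin}(E,R,U)=2$ and no upper bound. An object occurs in at most one tuple of a unary relationship, so $E$ is unsatisfiable. Yet $\phi(\mathcal S)$ has the finite model with $E^{\mathcal I}=\{e\}$, $R^{\mathcal I}=\{r,r'\}$, and $U^{\mathcal I}=\{(r,e),(r',e)\}$. ∎

Call an entity $E$ *overloaded* if $\mathit{cmin}(E,R,U)\ge2$ for some unary relationship $R$ with role $U$. Let $\phi^+(\mathcal S)$ be $\phi(\mathcal S)$ together with

$$(8)\qquad E\mathrel{\dot\preceq}\bot\qquad\text{for each overloaded } E.$$

If no entity is overloaded, and in particular if there are no unary relationships, then $\phi^+(\mathcal S)=\phi(\mathcal S)$.

**Proposition 4.5** *Let $\mathcal S$ be an ER schema.*

1. *For each legal state $\mathcal B$ there is a finite model $\mathcal I$ of $\phi^+(\mathcal S)$ with $E^{\mathcal I}=E^{\mathcal B}$ for all entities $E$.*
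2. *For each model $\mathcal I$ of $\phi^+(\mathcal S)$ with domain $\mathbb Z_n$, the integers modulo $n\geq 1$, there is a legal state $\mathcal B$ with $E^{\mathcal B}=E^{\mathcal I}\times\mathbb Z_n$ for all entities $E$.*

*Proof.* *Part 1.* Let $\Delta^{\mathcal I}$ be the disjoint union of $\Delta^{\mathcal B}$, the set of domain symbols, and the sets $\{R\}\times R^{\mathcal B}$. This set is finite. Put

$$E^{\mathcal I}=E^{\mathcal B},\qquad D^{\mathcal I}=\{D\},\qquad R^{\mathcal I}=\{R\}\times R^{\mathcal B},$$

$$U_i^{\mathcal I}=\{((R,t),t[U_i])\mid t\in R^{\mathcal B}\},\qquad A^{\mathcal I}=\{(e,D)\mid (e,a)\in A^{\mathcal B}\text{ for some }a\in\mathit{dom}(D)\}.$$

Assertions (1), (2), and (3) follow from (L1), (L2), and (L3), using for (2) that basic domains are disjoint. The $U_i$-predecessors of an object $e$ are the pairs $(R,t)$ with $t[U_i]=e$. This gives (4) and, by (L4), also (5) and (6). Assertions (7) hold by construction. Assertions (8) hold because overloaded entities are empty in $\mathcal B$, as in Example 4.4.

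*Part 2.* Take $\mathbb Z_n\times\mathbb Z_n$ as the set of objects, and fix a constant $c_D\in\mathit{dom}(D)$ for each $D$. By (3), each $r\in R^{\mathcal I}$ has a unique $U_i$-successor $r_i$, and $r_i\in E_i^{\mathcal I}$. For $j\in\mathbb Z_n$ let

$$t(r,j)=[\,U_1{:}\,(r_1,\,j),\ \ U_2{:}\,(r_2,\,j+r),\ \dots,\ U_k{:}\,(r_k,\,j+r)\,],$$

and define

$$E^{\mathcal B}=E^{\mathcal I}\times\mathbb Z_n,\qquad R^{\mathcal B}=\{t(r,j)\mid r\in R^{\mathcal I},\ j\in\mathbb Z_n\},$$

$$A^{\mathcal B}=\{((d,j),c_D)\mid j\in\mathbb Z_n,\ A^{\mathcal I}(d)\cap D^{\mathcal I}\ne\emptyset\}.$$

Conditions (L1) and (L3) follow from (1) and (3). Condition (L2) follows from (2), since by (7) an individual is an instance of at most one domain symbol.

For (L4), let $E\preceq^*_{\mathcal S}E_i$ and $(e,l)\in E^{\mathcal B}$, and put $N=\{r\in R^{\mathcal I}\mid r_i=e\}$. By (1) and (4), $N$ is the set of all $U_i$-predecessors of $e$. So by (5) and (6), $\sharp N$ lies between $\mathit{cmin}(E,R,U_i)$ and $\mathit{cmax}(E,R,U_i)$. The equation $t(r,j)[U_i]=(e,l)$ requires $r\in N$, and for each such $r$ it has exactly one solution $j$, namely $l$ if $i=1$ and $l-r$ otherwise.

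If $k\ge2$, the first component of $t(r,j)$ determines $j$, and the second then determines $r$. Hence exactly $\sharp N$ tuples have $(e,l)$ as their $U_i$-component, as required.

If $k=1$, the number of such tuples is $\min(\sharp N,1)$. This is also within the bounds, because $e\in E^{\mathcal I}$ and (8) force $\mathit{cmin}(E,R,U_1)\le1$. □

**Theorem 4.6** *Let $\mathcal S$ be an ER schema and $E,E'$ two of its entities.*

1. *$E$ is satisfiable in $\mathcal S$ if and only if $\phi^+(\mathcal S)\not\models_f E\preceq\bot$.*
2. *$E$ inherits from $E'$ in $\mathcal S$ if and only if $\phi^+(\mathcal S)\models_f E\preceq E'$.*

*In particular, both claims hold for $\phi(\mathcal S)$ when $\mathcal S$ has no overloaded entity.*

*Proof.* Up to renaming, every finite model has domain $\mathbb Z_n$ for some $n$. Neither construction of Proposition 4.5 changes whether $E$ is empty or whether $E$ is contained in $E'$. □

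By (7), the state built from a model with $n$ individuals has at most $n^2$ tuples in all. This order of growth is unavoidable.

**Example 4.7** Let $\mathit{rel}(R)=[U_1{:}\,E_1,U_2{:}\,E_2]$, with all four bounds equal to $q\ge1$. The translation has a model with $q+2$ individuals: one in $E_1$, one in $E_2$, and $q$ instances of $R$ joining them. In a legal state, an instance of $E_1$ has $q$ distinct partners, each of which is the $U_2$-component of $q$ tuples. Thus every legal state that populates $E_1$ has at least $q^2$ tuples. Our construction uses $q+2$ copies of the model, where that of CLN uses $2^{q-1}$. ∎

## 5. Object-Oriented Data Models

### 5.1 Syntax of Object-Oriented Schemata

**Definition 5.1** An *object-oriented schema* $\mathcal S$ has finite sets of class names $C$ and attribute names $A$. For each class it has exactly one declaration

$$\textsf{Class }C\textsf{ is-a }C_1,\dots,C_n\textsf{ type-is }T,$$

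where the *type expressions* $T$ are given by

$$T\longrightarrow C\mid\textsf{Union }T_1,\dots,T_k\textsf{ End}\mid\textsf{Set-of }T\mid\textsf{Record }A_1{:}\,T_1,\dots,A_k{:}\,T_k\textsf{ End}.$$

The *depth* of $T$ is its maximal number of nested Set-of and Record constructors. ∎

### 5.2 Semantics of Object-Oriented Schemata

Let $\mathcal O$ be a finite set of *objects*. The set $\mathcal V_{\mathcal O}$ of *values* is generated from $\mathcal O$ by forming finite sets and records, possibly empty. A record is an attribute-labeled tuple of values. Objects, sets, and records are three disjoint kinds of value.

An *instance* $\mathcal J=(\mathcal O,\pi,\rho)$ assigns a set $\pi(C)\subseteq\mathcal O$ to each class and a value $\rho(o)$ to each object. It interprets a type expression $T$ as a set $T^{\mathcal J}$ of values:

- a class $C$ denotes $\pi(C)$;
- a union denotes $T_1^{\mathcal J}\cup\dots\cup T_k^{\mathcal J}$;
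- $\textsf{Set-of }T$ denotes the finite subsets of $T^{\mathcal J}$;
- a record type denotes the records that have, for each $i$, an $A_i$-component in $T_i^{\mathcal J}$. Further components are allowed.

**Definition 5.2** The instance $\mathcal J$ is *legal* if, for each declaration as above, $\pi(C)\subseteq\pi(C_i)$ for all $i$, and $\rho(o)\in T^{\mathcal J}$ for all $o\in\pi(C)$. ∎

A type $T$ is *consistent* if $T^{\mathcal J}\ne\emptyset$ in some legal instance. It is a *subtype* of $T'$ if $T^{\mathcal J}\subseteq T'^{\mathcal J}$ in all legal instances.

### 5.3 Relationship between Object-Oriented Schemata and ALUNI

Classes become atomic concepts and attributes become atomic roles. There are three further atomic concepts, $\mathtt{AbstractClass}$, $\mathtt{SetType}$, and $\mathtt{RecType}$, and two further roles, $\mathtt{value}$ and $\mathtt{member}$.

**Definition 5.3** Type expressions are translated by $\psi(C)=C$ and

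$$
\begin{aligned}
\psi(\textsf{Union }T_1,\dots,T_k\textsf{ End})&=\psi(T_1)\sqcup\dots\sqcup\psi(T_k),\\
\psi(\textsf{Set-of }T)&=\mathtt{SetType}\sqcap\forall\mathtt{member}.\psi(T),\\
\psi(\textsf{Record }A_1{:}\,T_1,\dots,A_k{:}\,T_k\textsf{ End})&=\mathtt{RecType}\sqcap\forall A_1.\psi(T_1)\sqcap\exists^{=1}A_1\sqcap\dots\sqcap\forall A_k.\psi(T_k)\sqcap\exists^{=1}A_k.
\end{aligned}
$$

The knowledge base $\psi(\mathcal S)$ consists of (9)–(11) and of one assertion (12) for each declaration:

$$
\begin{array}{ll}
(9)&\mathtt{AbstractClass}\mathrel{\dot\preceq}\exists^{=1}\mathtt{value},\\
(10)&\mathtt{RecType}\mathrel{\dot\preceq}\forall\mathtt{value}.\bot,\\
(11)&\mathtt{SetType}\mathrel{\dot\preceq}\forall\mathtt{value}.\bot\sqcap\neg\mathtt{RecType},\\
(12)&C\mathrel{\dot\preceq}\mathtt{AbstractClass}\sqcap C_1\sqcap\dots\sqcap C_n\sqcap\forall\mathtt{value}.\psi(T).
\end{array}
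$$ ∎

In the next definition, $f_h(d)$ is the value obtained by looking $h$ levels below the individual $d$.

**Definition 5.4** A *reading* of an interpretation $\mathcal I$ in an instance $\mathcal J$ is a sequence of maps $f_0,f_1,\ldots:\Delta^{\mathcal I}\to\mathcal V_{\mathcal O}$ such that, for all $d$ and all $h\ge0$:

- **(a)** for each class $C$, we have $d\in C^{\mathcal I}$ if and only if $f_h(d)\in\pi(C)$;
- **(b)** if $d\in\mathtt{SetType}^{\mathcal I}$, then $f_{h+1}(d)$ is the set $\{f_h(e)\mid e\in\mathtt{member}^{\mathcal I}(d)\}$;
- **(c)** if $d\in\mathtt{RecType}^{\mathcal I}$, then $f_{h+1}(d)$ is the record whose components are the pairs $A{:}\,f_h(e)$ with $A^{\mathcal I}(d)=\{e\}$;
- **(d)** in all other cases, $f_{h+1}(d)$ is an object. ∎

**Lemma 5.5** *For every reading, every $d\in\Delta^{\mathcal I}$, and every $T$ of depth at most $h$, we have $d\in\psi(T)^{\mathcal I}$ if and only if $f_h(d)\in T^{\mathcal J}$.*

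*Proof.* We use induction on $T$, for all $d$ and $h$. For a class the claim is (a), and for a union it follows at once from the induction hypothesis. In the two remaining cases $h\ge1$.

Let $T=\textsf{Set-of }T'$. If $d\notin\mathtt{SetType}^{\mathcal I}$, then $f_h(d)$ is not a set, and both sides are false. Otherwise, by (b), $f_h(d)\in T^{\mathcal J}$ means that $f_{h-1}(e)\in T'^{\mathcal J}$ for all $e\in\mathtt{member}^{\mathcal I}(d)$. By induction, this means that all such $e$ are in $\psi(T')^{\mathcal I}$, that is, $d\in\psi(T)^{\mathcal I}$.

Let $T$ be a record type. If $d\notin\mathtt{RecType}^{\mathcal I}$, then $f_h(d)$ is not a record, and both sides are false. Otherwise, by (c), $f_h(d)\in T^{\mathcal J}$ means that for each $i$ the individual $d$ has a unique $A_i$-successor $e_i$, and $f_{h-1}(e_i)\in T_i^{\mathcal J}$. By induction, this means that $d\in\psi(T)^{\mathcal I}$. □

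**Theorem 5.6** *Let $\mathcal S$ be an object-oriented schema and $T,T'$ two type expressions over its names.*

1. *$T$ is consistent in $\mathcal S$ if and only if $\psi(\mathcal S)\not\models_f\psi(T)\preceq\bot$.*
2. *$T$ is a subtype of $T'$ in $\mathcal S$ if and only if $\psi(\mathcal S)\models_f\psi(T)\preceq\psi(T')$.*

*Proof.* We match each value of a legal instance with an individual of a finite model, and conversely, so that membership in $T$ and $T'$ agrees with membership in $\psi(T)$ and $\psi(T')$. Both claims then follow.

*From instances to models.* Let $\mathcal J$ be legal and let $v$ be a value. Let $\Delta^{\mathcal I}$ be the finite set consisting of $v$, the objects, their $\rho$-values, and all values nested in these. Interpret $C$ as $\pi(C)$, and $\mathtt{AbstractClass}$, $\mathtt{SetType}$, and $\mathtt{RecType}$ as the objects, the sets, and the records in $\Delta^{\mathcal I}$. Let $\mathtt{value}$ be the graph of $\rho$, let $\mathtt{member}$ link a set to its elements, and let $A$ link a record to its $A$-component, if there is one.

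The maps $f_h(d)=d$ form a reading. By Lemma 5.5, $\psi(T_0)^{\mathcal I}=T_0^{\mathcal J}\cap\Delta^{\mathcal I}$ for every type expression $T_0$. Hence (12) holds by legality, while (9)–(11) hold by construction. So $\mathcal I$ is a finite model, and $v$ is matched with itself.

*From models to instances.* Let $\mathcal I$ be a finite model, and let $m$ bound the depths of $T$, $T'$, and all declared types. Take $\mathcal O=\Delta^{\mathcal I}$ and $\pi(C)=C^{\mathcal I}$. Put $f_0(d)=d$. Define $f_{h+1}(d)$ by (b) or (c) when one of them applies, and as $d$ otherwise. By (11), at most one of them applies. If $d\in\mathtt{AbstractClass}^{\mathcal I}$, let $\rho(d)=f_m(e)$, where $e$ is the unique $\mathtt{value}$-successor of $d$ given by (9). Otherwise let $\rho(d)=f_m(d)$.

To see that this is a reading we need only check (a), which is clear when $f_h(d)=d$. In any other case $f_h(d)$ is not an object, and $d$ is an instance of $\mathtt{SetType}$ or $\mathtt{RecType}$. Then $d$ has no $\mathtt{value}$-successor by (10) and (11), so it is in no class by (12) and (9). Both sides of (a) are therefore false.

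The is-a inclusions hold by (12). If $d\in\pi(C)$ and $T_0$ is the declared type of $C$, then by (12) the $\mathtt{value}$-successor $e$ of $d$ is in $\psi(T_0)^{\mathcal I}$. Lemma 5.5 gives $\rho(d)=f_m(e)\in T_0^{\mathcal J}$. So $\mathcal J$ is legal, and by the same lemma each $d$ is matched with $f_m(d)$. □

Each $f_m(d)$ in the second construction is either $d$ or $\rho(d)$. The theorem therefore also holds if consistency and subtyping refer only to the *active* values of an instance, namely the objects, their $\rho$-values, and the values nested in these.

## 6. Related Work

### 6.1 The Original Proofs

The three translations and the three correspondence theorems are due to CLN. Our Theorems 3.3, 4.6, and 5.6 are their Theorems 3.5, 4.9, and 5.10, with the correction for overloaded entities. The argument for frames and the passage from databases to models are essentially theirs. So are the ideas of separating tuples by copying the model and of bounding values by the depth of the schema.

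Proposition 4.5 takes the place of their Lemma 4.7 and Proposition 4.8. It needs no relation-descriptive models, conflict sets, edge exchanges, iteration over relationships, or induction on concepts. Lemma 5.5 and the proof of Theorem 5.6 take the place of their Definition 5.8 and Proposition 5.9. They need no classification of cycles and no unfolded or truncated interpretations, and they use one induction instead of two.

### 6.2 Related Constructions

Representing tuples by individuals, or *reification*, is also used to reason on UML class diagrams (Berardi, Calvanese, & De Giacomo, 2005) and in description logics with $n$-ary relations (Artale, Franconi, Peñaloza, & Sportelli, 2017). Over unrestricted models, repeated tuples can be removed by unraveling, as Iso-Tuisku and Kuusisto (2021) do. Unraveling generally produces an infinite model, and so does not give the ER theorem. Finite states for ER schemata with cardinality constraints are studied through linear inequalities by Lenzerini and Nobili (1990) and Calvanese and Lenzerini (1994).

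The cyclic shift is not our invention. For binary relationships it is the derived graph of a voltage assignment in $\mathbb Z_n$ (Gross & Tucker, 1987). The closest precedent in description logics, which we report from memory, is the use of cyclically shifted copies by Lutz, Sattler, and Tendera (2005) to eliminate parallel edges from finite models. Likewise, the maps $f_h$ are a form of the bounded-depth unraveling familiar from modal logic. Our contribution is to use these devices to define the database itself, which removes the intermediate steps of the correspondence proofs.

## 7. Conclusions

We have proved the three correspondence theorems for ALUNI directly from the definitions. A finite model yields an ER state through one formula for tuples, and an object-oriented instance through one recursion for values. The ER state has quadratically many tuples in the size of the model, which cannot be improved in general. With nonempty basic domains, the original ER translation is correct unless some unary relationship demands two or more participations, and assertions (8) settle that case.

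## References

Artale, A., Franconi, E., Peñaloza, R., & Sportelli, F. (2017). A decidable very expressive description logic for databases (extended version). arXiv:1707.08468.

Berardi, D., Calvanese, D., & De Giacomo, G. (2005). Reasoning on UML class diagrams. *Artificial Intelligence, 168*, 70–118.

Calvanese, D., & Lenzerini, M. (1994). On the interaction between ISA and cardinality constraints. In *Proc. of ICDE'94*.

Calvanese, D., Lenzerini, M., & Nardi, D. (1999). Unifying class-based representation formalisms. *Journal of Artificial Intelligence Research, 11*, 199–240. arXiv:1105.5452.

Gross, J. L., & Tucker, T. W. (1987). *Topological Graph Theory*. Wiley.

Iso-Tuisku, J., & Kuusisto, A. (2021). Description logics as polyadic modal logics. arXiv:2108.08838.

Lenzerini, M., & Nobili, P. (1990). On the satisfiability of dependency constraints in entity-relationship schemata. *Information Systems, 15*(4), 453–461.

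Lutz, C., Sattler, U., & Tendera, L. (2005). The complexity of finite model reasoning in description logics. *Information and Computation, 199*, 132–171.
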